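# A Sharp Public-Data Threshold for Dimension-Free Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without privacy, the sample size needed to estimate a mean in $\mathbb R^d$ depends on the trace of the covariance and not on $d$. Under differential privacy with an unknown covariance, such a guarantee is known to be impossible. We determine how many public samples restore it. For Gaussians with covariance eigenvalues $\lambda_j>0$ and Euclidean error $\alpha$, the answer is the effective dimension $N=\sum_j\lambda_j/(\lambda_j+\alpha^2)$, with leading constant one and up to an additive $O(1+\sqrt N)$. Slightly above this threshold, a Nyström estimator needs no more private samples, up to logarithms, than are needed with a known covariance. Slightly below it, every estimator needs a number of private samples that grows with $d$. The threshold follows from an exact result that is not restricted to Gaussians: the best dimension-free error is the distance from the mean to the affine hull of the public sample.

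## 1 INTRODUCTION

Differential privacy (Dwork et al., 2006) is the standard guarantee for learning from sensitive data, and mean estimation is one of its basic subroutines. Its main cost is a dependence on the dimension. The empirical mean has Euclidean error $\alpha$ after $O(\operatorname{tr}(\Sigma)/\alpha^2)$ samples, where $\Sigma$ is the covariance. For isotropic data in $\mathbb R^d$, a private estimator needs about $\sqrt d$ samples to reach any non-trivial accuracy (Bun et al., 2014; Dwork et al., 2015; Kamath et al., 2019).

High-dimensional data often have a decaying spectrum, which can reduce this cost (Aumüller et al., 2024). When $\Sigma$ is known, Dagan et al. (2024) obtain the dimension-free sample size $\tilde O\big(\operatorname{tr}(\Sigma)/\alpha^2+\operatorname{tr}(\Sigma^{1/2})/(\alpha\varepsilon)+1/\varepsilon\big)$. They also ask what is possible when $\Sigma$ is unknown. Gaucher et al. (2026) show that dimension-free estimation is then impossible.

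A common remedy is to add a small public sample (Beimel et al., 2013; Alon et al., 2019). Existing results do not say how large it must be to remove the dependence on $d$. Bie et al. (2022) handle an unknown Gaussian covariance with $d+1$ public samples. Lowy et al. (2024) and Ullah et al. (2024) show that, in the worst case over bounded distributions, one cannot substantially improve on discarding the private data or treating all data as private. Another line of work projects private quantities onto a subspace computed from public data (Balog et al., 2018; Zhou et al., 2021; Kairouz et al., 2021). These analyses give sufficient conditions. They do not exclude a better estimator that uses a few public points as a starting guess and finds the remaining directions privately.

We show that no such estimator exists, and we compute the required public sample size. The main difficulty is to prove a lower bound at accuracies far finer than that of the public average. We do so by rotating the distribution about an affine subspace that contains all public points. The rotation moves the mean but leaves the public data unchanged.

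We make three **contributions**.

1. For every distribution with finite variance and no mass on finite-dimensional subspaces, the optimal dimension-free error is exactly the distance from the mean to the affine hull of the public sample (Theorem 1).
2. For Gaussians with any positive summable spectrum, $N+O(1+\sqrt N)$ public samples are necessary and sufficient (Corollary 1).
3. We give finite-sample bounds on both sides of the threshold (Theorems 2 and 3), and show that $O(1+N)$ public samples suffice for sub-Gaussian data (Theorem 4).

Section 2 fixes notation and Section 3 defines the problem. Section 4 presents the estimator and the guarantees, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 NOTATIONS

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the vector of ones, and $\mathbb 1_{\mathcal E}$ for the indicator of an event. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $A^-$ is the pseudo-inverse of $A$. For a subspace $L$, $P_L$ is the orthogonal projection onto $L$, and $P_L^\perp=I-P_L$. We put $\operatorname{clip}_b(x)=x\min\{1,b/\|x\|\}$. The letters $c,C$ denote positive absolute constants.

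For a covariance $\Sigma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let
$$
\mathcal N(\rho)=\sum_j\frac{\lambda_j}{\lambda_j+\rho},\qquad N=\mathcal N(\alpha^2),\qquad \tau_k=\sum_{j>k}\lambda_j,\qquad T_m=\sum_{k=0}^{m-1}\tau_k .
$$
The function $\mathcal N$ is the effective dimension (Caponnetto and De Vito, 2007). Since $T_m=\sum_j\min\{j,m\}\lambda_j$ and $j\sqrt{\lambda_j}\le\operatorname{tr}(\Sigma^{1/2})$,
$$
T_m\le\min\big\{m\operatorname{tr}(\Sigma),\ \operatorname{tr}(\Sigma^{1/2})^2\big\}.\tag{1}
$$

A randomized map $M$ is $(\varepsilon,\delta)$-differentially private if $\mathbb P(M(x)\in S)\le e^\varepsilon\,\mathbb P(M(x')\in S)+\delta$ for all measurable $S$ and all data sets $x,x'$ that differ in one entry. Throughout, $\varepsilon\in(0,1)$. For $\delta\in(0,1)$ we put $K=\sqrt{2\log(2/\delta)}$.

## 3 PROBLEM FORMULATION

Let $\xi$ be a centered random vector in $\mathbb R^d$. The model $\mathcal P(\xi)$ consists of the laws of $\mu+U\xi$, where $\mu\in\mathbb R^d$ and the orthogonal matrix $U$ are unknown. For Gaussian $\xi$, it is the set of all Gaussians with a given spectrum. We observe $m\ge1$ public and $n\ge 1$ private points,
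$$
Y_l=\mu+U\zeta_l\quad(l\in[m]),\qquad X_i=\mu+U\xi_i\quad(i\in[n]),
$$
where the $\zeta_l$ and $\xi_i$ are independent copies of $\xi$.

An estimator $\hat\mu(Y,X)$ is *$(\varepsilon,\delta)$-private* if $\hat\mu(y,\cdot)$ is $(\varepsilon,\delta)$-differentially private for every $y$. Its *success probability* is $\inf_{\mu,U}\mathbb P(\|\hat\mu-\mu\|\le\alpha)$. Our lower bounds allow the estimator to know the law of $\xi$.

To let $d$ grow, we fix $\xi$ in the sequence space $\ell_2$ and write $\xi^{(d)}$ for its first $d$ coordinates.

**Assumption 1.** The random element $\xi\in\ell_2$ is centered, $\mathbb E\|\xi\|^2<\infty$, and $\mathbb P(\xi\in L)=0$ for every finite-dimensional subspace $L$.

The assumption holds if the coordinates are independent $N(0,\lambda_j)$ variables with positive, summable $\lambda_j$. Some condition of this kind is needed, because a low-dimensional subspace that contains the data can be recovered privately (Singhal and Steinke, 2021).

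Fix $\alpha>0$, $\varepsilon$, and a sequence $\delta_n\ge0$ with $n\delta_n\to0$. The last condition is natural, since a $(0,\delta)$-private algorithm may publish $\lfloor n\delta\rfloor$ random records. Let $p(m,n,d)$ be the supremum of the success probabilities of $(\varepsilon,\delta_n)$-private estimators on $\mathcal P(\xi^{(d)})$. We study
$$
m^*(\alpha)=\min\Big\{m\ge1:\ \liminf_{n\to\infty}\ \inf_d\ p(m,n,d)\ge\tfrac23\Big\}.
$$
This is the least number of public samples for which a single private sample size works in every dimension.

## 4 PROPOSED ESTIMATOR AND THE THRESHOLD

Section 4.1 defines an estimator whose output lies in the affine hull of the public sample. Section 4.2 shows that it uses the optimal number of public samples.

### 4.1 The Private Nyström Estimator

For $0\le k<m$, let $P_k$ be the projection onto $\operatorname{span}\{Y_2-Y_1,\dots,Y_{k+1}-Y_1\}$, so that $P_0=0$. Put
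$$
P=P_{m-1},\qquad W=\sum_{k=1}^{m-1}\sqrt k\,(P_k-P_{k-1}).
$$
Let $\bar Y$ and $\bar X$ be the two sample means. Given a radius $b$, the estimator is
$$
\hat\mu=\bar Y+W^-\Big(\frac1n\sum_{i=1}^n\operatorname{clip}_b\big(W(X_i-\bar Y)\big)+Z\Big),\qquad Z\sim N\Big(0,\frac{4b^2K^2}{n^2\varepsilon^2}I\Big).\tag{2}
$$
In the *Laplace variant*, $Z$ has independent Laplace coordinates of scale $2b\sqrt m/(n\varepsilon)$ in an orthonormal basis of the range of $P$.

The error of (2) is at least the *Nyström residual*
$$
r_m=\operatorname{dist}\big(\mu,\operatorname{aff}\{Y_1,\dots,Y_m\}\big)=\operatorname{dist}\big(0,\operatorname{aff}\{\zeta_1,\dots,\zeta_m\}\big).
$$
The second expression also defines $r_m$ when $\xi\in\ell_2$.

**Lemma 1 (Privacy and error decomposition).** If $b$ depends only on public data, then (2) is $(\varepsilon,\delta)$-private and its Laplace variant is $(\varepsilon,0)$-private. On the event that no point is clipped,
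$$
\|\hat\mu-\mu\|^2=r_m^2+\|E\|^2,\qquad E:=P(\bar X-\mu)+W^-Z .
$$
For deterministic $b$,
$$
\mathbb E\|E\|^2\le\frac{\operatorname{tr}(\Sigma)}n+\frac{4b^2K^2\log(em)}{n^2\varepsilon^2}.
$$
For the Laplace variant, the last term is replaced by $8m^2b^2/(n\varepsilon)^2$.

**Remark 1.**

(a) **Runtime.** Gram–Schmidt on the public points and the projection of the private points take $O(m(m+n)d)$ time.

(b) **Origin of the estimator.** Balog et al. (2018) project a kernel mean embedding onto the span of public points and add noise there. Without noise, this is the Nyström approximation of a mean studied by Chatalic et al. (2022). We add the weights $\sqrt k$, which shape the noise without a covariance estimate.

### 4.2 Guarantees

Our first result says that no dimension-free private estimator improves on the Nyström residual.

**Theorem 1 (Exact dimension-free limit).** Under Assumption 1, for every $m\ge1$,
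$$
\mathbb P(r_m<\alpha)\ \le\ \liminf_{n\to\infty}\ \inf_d\ p(m,n,d)\ \le\ \limsup_{n\to\infty}\ \limsup_{d\to\infty}\ p(m,n,d)\ \le\ \mathbb P(r_m\le\alpha).
$$

The idea behind the last inequality is as follows. To leave the public hull in a useful direction, an estimator must add a combination of private points to its output. Each private point has a component orthogonal to all other data, and this component exposes the point's coefficient. Privacy forces each coefficient to be of order $d^{-1/2}$. Hence a fixed number of private points cannot move the estimate toward $\mu$ as $d$ grows.

For Gaussians, the residual has a sharp transition at the effective dimension.

**Lemma 2 (Gaussian Nyström residual).** Let $\xi\sim N(0,\Sigma)$ in $\mathbb R^d$ and $\rho>0$. Then
$$
\mathbb P(r_m^2>\rho)\le\frac{8\sqrt m}{m-\mathcal N(\rho)}\quad\text{if }m>\mathcal N(\rho),\qquad
\mathbb P(r_m^2\le\rho)\le\frac{8\sqrt{\mathcal N(\rho)}}{\mathcal N(\rho)-m}\quad\text{if }m<\mathcal N(\rho).
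$$

**Corollary 1 (Sharp threshold).** Let $\xi$ have independent $N(0,\lambda_j)$ coordinates with positive, summable $\lambda_j$. For every $\alpha>0$,
$$
\big|m^*(\alpha)-N\big|\le C\big(1+\sqrt N\big).
$$
In particular, as $\alpha\to0$:

(i) if $\lambda_j=j^{-\beta}$ with $\beta>1$, then $m^*(\alpha)\sim\dfrac{\pi}{\beta\sin(\pi/\beta)}\,\alpha^{-2/\beta}$;

(ii) if $\lambda_j=e^{-\beta j}$ with $\beta>0$, then $m^*(\alpha)\sim\dfrac2\beta\log(1/\alpha)$.

In both cases the public average alone would need order $\alpha^{-2}$ samples. The next two theorems bound the private sample size on each side of the threshold. They hold for $\xi\sim N(0,\Sigma)$ in $\mathbb R^d$, with any $\Sigma\ne0$, any $\eta\in(0,1]$ and any $\delta\in(0,1)$. We write $\Lambda=\log(em)\log(100n)\log(2/\delta)$.

**Theorem 2 (Above the threshold).** Suppose that
$$
m\ge(1+\eta)N+C(1+\sqrt N),\qquad n\ge C\Big(\frac{\operatorname{tr}(\Sigma)}{\eta\alpha^2}+\frac{\sqrt{T_m\Lambda}}{\sqrt\eta\,\alpha\varepsilon}\Big).
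$$
Then (2) with $b^2=5000\,T_m\log(100n)$ has success probability at least $0.9$. With one more public point, the same holds for a choice of $b$ that uses no knowledge of $\Sigma$ or $\alpha$.

**Theorem 3 (Below the threshold).** Suppose that
$$
m\le\frac N{1+\eta}-C\sqrt N,\qquad d\ge C\max\{N,\eta^{-2},\varepsilon^{-2}\},\qquad n\delta K\le c\,\eta\varepsilon .
$$
If an $(\varepsilon,\delta)$-private estimator has success probability at least $1/3$, then
$$
n\ \ge\ c\min\Big\{d,\ \eta^{3/2}\,\frac{\sqrt{d\,\tau_{m+n+1}}}{\alpha\varepsilon}\Big\}.
$$

**Example 1 (The jump at the threshold).** Fix a small $\alpha$, let $d$ be large, and let $\delta$ be as in Theorem 3.

(i) Let $\lambda_j=j^{-\beta}$ with $\beta\ge2$. With $1.01N$ public samples, $\tilde O(\alpha^{-2}+(\alpha\varepsilon)^{-1})$ private samples suffice. With $0.99N$ public samples, $\Omega\big((d/(\alpha\varepsilon)^2)^{1/(1+\beta)}\big)$ private samples are needed, because $\tau_k\asymp k^{1-\beta}$ for $k\le d/2$.

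(ii) Let $\lambda_j=1/(j\log^2(j+1))$. Then $\tau_k\ge c/\log d$ for $k\le d^{3/4}$, so $0.99N$ public samples leave a requirement of $\Omega(\sqrt{d/\log d})$ private samples. Spherical noise needs only $\tilde O(\sqrt d)$ samples with no public data (see Dagan et al., 2024). Here the dependence on $d$ in Theorem 3 is tight up to logarithms.

Up to a constant factor in $m$, the upper bound extends beyond Gaussians.

**Theorem 4 (Sub-Gaussian case).** Let $\xi$ have covariance $\Sigma\neq0$ and satisfy $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\kappa^2u^\top\Sigma u/2}$ for all $u$. There is a constant $C_\kappa$, depending only on $\kappa$, such that (2) with $b^2=10\kappa^2m\operatorname{tr}(\Sigma)\log(100n)$ has success probability at least $0.9$ whenever
$$
m\ge C_\kappa(1+N),\qquad n\ge C_\kappa\Big(\frac{\operatorname{tr}(\Sigma)}{\alpha^2}+\frac{\sqrt{m\operatorname{tr}(\Sigma)\Lambda}}{\alpha\varepsilon}\Big).
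$$

**Remark 2.**

(a) **Comparison with a known covariance.** By (1), for constant $\eta$ the private sample size in Theorem 2 is at most the known-covariance bound of Dagan et al. (2024), up to logarithms. It remains dimension-free for $\lambda_j=j^{-\beta}$ with $1<\beta<2$. In that range, their lower bound shows that knowing $\Sigma$ is not enough.

(b) **Comparison with earlier lower bounds.** Impossibility without public data is due to Gaucher et al. (2026), and we claim no novelty for that case. For $\Sigma=I/d$ and $d\ge\alpha^{-2}$ we have $N\asymp\alpha^{-2}$, which agrees with the worst-case results of Lowy et al. (2024) and Ullah et al. (2024).

(c) **Scope of Theorem 1.** The limit is the same for pure and approximate privacy, and it does not depend on $\varepsilon$. The proof of the last inequality uses neither centering nor moments. It therefore applies to any target point that moves rigidly with the distribution, such as the geometric median.

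(d) **Techniques.** Lemma B.1 compares the output with and without one record, as in the fingerprinting method (Bun et al., 2014; Dwork et al., 2015). The connection between random spans and the effective dimension appears in Dereziński et al. (2020). Our proof of Lemma 2 applies Gordon's theorem to interpolation, as in Koehler et al. (2021). The proof of Theorem 4 uses the error decomposition of Chatalic et al. (2022), in the centered sub-Gaussian form of Kalinke et al. (2025).

## 5 LIMITATIONS

The public and private samples are assumed to have the same distribution. We evaluate the threshold with its exact constant only for Gaussians. For other distributions, Theorem 1 expresses it through $r_m$. Our sharpness claim concerns the public sample size: we do not claim that the private sample sizes in Theorems 2–4 are optimal for every spectrum, $\varepsilon$ and $\eta$.

## A PROOFS

We use the following fact several times. If $q$ is the point of least norm in $\operatorname{aff}\{\zeta_1,\dots,\zeta_m\}$, then
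$$
\|q\|=r_m,\qquad\langle q,\zeta_l\rangle=\|q\|^2\quad(l\in[m]).\tag{A.1}
$$

### A.1 Proof of Lemma 1

Fix the public data. The clipped average in (2) lies in the range of $P$. Its Euclidean sensitivity is at most $2b/n$, so its $\ell_1$-sensitivity in an orthonormal basis of that range is at most $2b\sqrt m/n$. Privacy follows from Theorem C.1 and post-processing.

Since $W^-W=P$, in the absence of clipping we have
$$
\hat\mu-\mu=(I-P)(\bar Y-\mu)+E .
$$
The first term has norm $r_m$ and is orthogonal to $E$. The noise is centered and independent of $\bar X$ given $Y$. The bounds on $\mathbb E\|E\|^2$ now follow from $\operatorname{tr}((W^-)^2)\le\sum_{k<m}1/k\le\log(em)\le m$.

### A.2 Proof of Theorem 1

Let $r_m^{(d)}$ be the residual of $\zeta_1^{(d)},\dots,\zeta_m^{(d)}$. Truncation does not increase norms, so $r_m^{(d)}\le r_m$.

By Assumption 1, the $m+n$ vectors $\zeta_l,\xi_i$ are almost surely linearly independent. The Gram matrix of their truncations therefore converges to a nonsingular matrix. This has two almost sure consequences.

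- We have $r_m^{(d)}\to r_m$, because $r_m^{-2}=\mathbf 1^\top\Gamma^{-1}\mathbf 1$ for the Gram matrix $\Gamma$ of the $\zeta_l$.
- The distance from $\xi_i^{(d)}$ to the span of the other $m+n-1$ truncated vectors has a positive limit.

**First inequality.** Use the Laplace variant with $b=n^{2/3}$. Since $\|W\|^2\le m$, Markov's inequality bounds the probability of any clipping by $2nm\,\mathbb E\|\xi\|^2/b^2$. This bound and the bound on $\mathbb E\|E\|^2$ in Lemma 1 tend to zero as $n\to\infty$, uniformly in $d,\mu,U$. For every $\alpha'<\alpha$, it follows that $\liminf_n\inf_dp(m,n,d)\ge\mathbb P(r_m\le\alpha')$. Let $\alpha'\uparrow\alpha$.

**Last inequality.** Increasing $\delta_n$ can only increase $p$. We may thus assume $\delta_n>0$ while keeping $n\delta_n\to0$. Fix $R>\alpha$ and $n$ with $\delta_n<1$.

In dimension $d$, apply Lemma B.2 with $\mathcal E=\{r_m^{(d)}\ge R\}$ and $h=-q$, where $q$ is the point in (A.1) for the truncated vectors. The hypotheses of the lemma follow from (A.1).

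Because $h$ lies in the span of the $\zeta_l^{(d)}$, the distance $\gamma_i$ of Lemma B.1 is at least the distance in the second item above. Also $|\langle a_i,f\rangle|\le\|\zeta_1\|+\|\xi_i\|$. Hence $\sum_i|w_i|$ stays bounded as $d\to\infty$, and $\limsup_d\mathbb 1_{\mathcal E}\Delta\le4n\delta_n$ almost surely. The reverse Fatou lemma gives
$$
\limsup_{d\to\infty}p(m,n,d)\le\mathbb P(r_m\le R)+\frac{4n\delta_nR^2}{R^2-\alpha^2}.
$$
Let $n\to\infty$ and then $R\downarrow\alpha$. The middle inequality of the theorem is immediate.

### A.3 Proof of Lemma 2

Write $\zeta_l=\Sigma^{1/2}G_l$, where the $G_l$ are the rows of a standard Gaussian matrix $G\in\mathbb R^{m\times d}$. Let $g\sim N(0,I_d)$ and $z\sim N(0,I_m)$ be independent, and define
$$
S=\{\Sigma^{1/2}u:\rho\|u\|^2\le1\},\qquad\hat N=\|(\Sigma+\rho I)^{-1/2}\Sigma^{1/2}g\|^2,\qquad\omega=\big|\|z\|^2-m\big|+|z^\top\mathbf 1| .
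$$
For $x=\Sigma^{1/2}u\in S$,
$$
|g^\top x|\overset{(a)}\le\sqrt{\hat N(\|x\|^2+1)},\qquad
\Big|\big\|\|x\|z-\mathbf 1\big\|^2-m(\|x\|^2+1)\Big|\overset{(b)}\le\omega(\|x\|^2+1).\tag{A.2}
$$
Step (a) is Cauchy–Schwarz, together with $u^\top(\Sigma+\rho I)u\le\|x\|^2+1$. Step (b) follows by expanding the square and using $2\|x\|\le\|x\|^2+1$.

The variable $\hat N$ has mean $\mathcal N(\rho)$ and variance at most $2\mathcal N(\rho)$. Therefore
$$
\mathbb E\big(\omega+|\hat N-\mathcal N(\rho)|\big)\le(\sqrt2+1)\sqrt m+\sqrt{2\mathcal N(\rho)}\le4\sqrt{\max\{m,\mathcal N(\rho)\}}.\tag{A.3}
$$

**Case $m>\mathcal N(\rho)$.** If $r_m^2>\rho$, then (A.1) shows that $u=q/\|q\|^2$ satisfies $\rho\|u\|^2\le1$ and $G\Sigma^{1/2}u=\mathbf 1$. Hence
$$
\Phi:=\min_{x\in S}\max_{\|w\|=1}w^\top(Gx-\mathbf 1)=0 .
$$
The auxiliary value in Theorem C.2 is $\phi=\min_{x\in S}\big(\|\|x\|z-\mathbf 1\|+g^\top x\big)$. By (A.2), it is positive when $m-\omega>\hat N$. Thus $\mathbb P(r_m^2>\rho)\le2\,\mathbb P(m-\omega\le\hat N)$. Markov's inequality and (A.3) give the first claim.

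**Case $m<\mathcal N(\rho)$.** If $r_m^2\le\rho$, some $w$ satisfies $\mathbf 1^\top w=1$ and $\|\Sigma^{1/2}G^\top w\|\le\sqrt\rho$. Normalizing $w$ gives
$$
\Phi:=\min_{\|w\|=1}\max_{x\in S}w^\top(Gx-\mathbf 1)\le0 .
$$
Apply Theorem C.2 to $G^\top$. The auxiliary value satisfies
$$
\phi\ge\max_{x\in S}\big(g^\top x-\|\|x\|z-\mathbf 1\|\big).
$$
Suppose that $\hat N>m+\omega$. Take $u$ to be the positive multiple of $(\Sigma+\rho I)^{-1}\Sigma^{1/2}g$ with $\rho\|u\|^2=1$. Then $g^\top x=\sqrt{\hat N(\|x\|^2+1)}$, so (b) gives $\phi>0$. Thus $\mathbb P(r_m^2\le\rho)\le2\,\mathbb P(\hat N\le m+\omega)$. Markov's inequality and (A.3) give the second claim.

### A.4 Proof of Corollary 1

As $d\to\infty$, the residuals $r_m^{(d)}$ increase to $r_m$ and the effective dimensions converge. Lemma 2 therefore also holds in $\ell_2$.

If $m\ge N+C(1+\sqrt N)$, letting $\rho\uparrow\alpha^2$ gives $\mathbb P(r_m\ge\alpha)\le8\sqrt m/(m-N)\le1/3$. If $m\le N-C\sqrt N$, then $\mathbb P(r_m\le\alpha)\le8/C<2/3$. Theorem 1 now yields the bound on $m^*$.

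In (i) and (ii), $\mathcal N(\rho)$ differs by at most one from, respectively,
$$
\int_0^\infty\frac{dx}{1+\rho x^\beta}=\frac{\pi\rho^{-1/\beta}}{\beta\sin(\pi/\beta)},\qquad
\int_0^\infty\frac{dx}{1+\rho e^{\beta x}}=\frac{\log(1+1/\rho)}\beta .
$$

### A.5 Proof of Theorem 2

The estimator is equivariant under rigid motions, so we may take $U=I$. We control three events, each with failure probability at most $0.02$.

**The residual.** Let $\rho=\alpha^2/(1+\eta)$. Then $\mathcal N(\rho)\le(1+\eta)N\le2N$, so $x:=m-\mathcal N(\rho)\ge C(1+\sqrt N)$. Lemma 2 gives
$$
\mathbb P(r_m^2>\rho)\le8\big(\sqrt{2N}/x+x^{-1/2}\big)\le0.02 .
$$

**Clipping.** For $k<m$, let $H_k=(Y_1+\dots+Y_k-kY_{k+1})/\sqrt{k(k+1)}$. These vectors are i.i.d. $N(0,\Sigma)$ and independent of $\bar Y$. Moreover, $P_k$ is the projection onto the span of $H_1,\dots,H_k$. We obtain
$$
\mathbb E\operatorname{tr}(W^2\Sigma)\overset{(a)}\le\sum_{k=0}^{m-2}\mathbb E\operatorname{tr}\big((I-P_k)\Sigma\big)\overset{(b)}\le5\tau_0+4\sum_{j=2}^{m-1}\tau_j\le5T_m .
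$$
Step (a) uses $W^2=\sum_{k=0}^{m-2}(P-P_k)$. In (b), each term with $k\le4$ is at most $\tau_0$. Each term with $k\ge5$ is at most $2\tau_j$, by Theorem C.3 with $j=\lfloor(k-1)/2\rfloor$.

Given the $H_k$, each $W(X_i-\bar Y)$ is a centered Gaussian whose covariance has trace $v:=(1+1/m)\operatorname{tr}(W^2\Sigma)$. By Markov's inequality, $v\le1000T_m$ with probability at least $0.99$. By Theorem C.4 and a union bound, with probability at least $0.99$,
$$
\max_i\|W(X_i-\bar Y)\|^2\le5v\log(100n).
$$
When both events hold, no point is clipped.

**The remaining error.** Lemma 1, Markov's inequality and the condition on $n$ give $\|E\|^2\le\eta\alpha^2/2\le\alpha^2-\rho$ with probability at least $0.98$. On the three events together, $\|\hat\mu-\mu\|\le\alpha$.

**Unknown spectrum.** Let $Y_0$ be one more public point and put $Q=\|W(Y_0-\bar Y)\|^2$. Given the $H_k$, $Q$ is a nonnegative Gaussian quadratic form with mean $v$. Hence $\mathbb Ee^{-sQ}\le(1+2sv)^{-1/2}$, and the choice $s=1/(2tv)$ gives $\mathbb P(Q\le tv)\le\sqrt{et}$. Together with Markov's inequality, this shows that $10^{-5}v\le Q\le100v$ with probability at least $0.98$.

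Take $b^2=5\cdot10^5\,Q\log(100n)$. On the events above, no point is clipped and $b^2\le CT_m\log(100n)$. The variable $\|W^-Z\|^2/b^2$ has mean at most $4K^2\log(em)/(n\varepsilon)^2$. Applying Markov's inequality to it and to $\|\bar X-\mu\|^2$ bounds $\|E\|$ as before, with a larger constant.

### A.6 Proof of Theorem 3

Note that $m\le N\le d/8$. If $m+n+1>d/2$, then $n\ge d/4$ and the claim holds. It also holds if $\tau:=\tau_{m+n+1}$ is zero. We therefore assume $m+n+1\le d/2$ and $\tau>0$. We apply Lemma B.2 with $R^2=(1+\eta)\alpha^2$.

**Step 1: an interpolating vector with small variance.** Let $A=R^2I+\eta\Sigma$. The vectors $A^{-1/2}\zeta_l$ are Gaussian with covariance $A^{-1}\Sigma$. The effective dimension of this covariance at $\rho=1$ is
$$
\sum_j\frac{\lambda_j}{\lambda_j+R^2+\eta\lambda_j}=\frac N{1+\eta}.
$$
Let $q$ be the point of least norm in the affine hull of these vectors, and let $\mathcal E=\{\|q\|>1\}$. Lemma 2 gives $\mathbb P(\mathcal E^c)\le8/C\le0.1$.

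On $\mathcal E$, put $u_0=A^{-1/2}q/\|q\|^2$. By (A.1), $\langle u_0,\zeta_l\rangle=1$ for all $l$. Moreover $u_0^\top Au_0\le1$, so
$$
\|u_0\|\le1/R,\qquad u_0^\top\Sigma u_0\le1/\eta .
$$

**Step 2: the vector $h$.** At most $2N\le d/2$ eigenvalues exceed $\alpha^2$. The remaining eigenvectors span a space of dimension at least $d/2\ge m+2$. This space contains a unit vector $u_1$ orthogonal to $u_0,\zeta_1,\dots,\zeta_m$, which can be chosen measurably.

Choose $s\in[0,1/R]$ so that $u=u_0+su_1$ has norm $1/R$, and put $h=-R^2u$. Then
$$
\|h\|=R,\qquad\langle h+\zeta_l,h\rangle=R^2-R^2=0,
$$
as Lemma B.2 requires. Also $\|\Sigma^{1/2}u\|\le\eta^{-1/2}+\alpha/R\le2\eta^{-1/2}$. With $f=h/R$ and $a_i=h+\xi_i$, this gives
$$
\mathbb E\big[\langle a_i,f\rangle^2\mid\zeta\big]=R^2(1+u^\top\Sigma u)\le10\alpha^2/\eta .
$$

**Step 3: the bound on $\Delta$.** Given $\zeta$, the subspace $L_i$ of Lemma B.1 is independent of $\xi_i$ and has dimension at most $m+n-1$. Lemma B.3 gives $\mathbb E[\gamma_i^{-2}\mid\zeta]\le3/\tau$. By Cauchy–Schwarz, on $\mathcal E$,
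$$
\mathbb E\Big[\sum_i|w_i|\ \Big|\ \zeta\Big]\le n\alpha\sqrt{30/(\eta\tau)} .
$$
We have $D\ge d/2$ and $R^2/(R^2-\alpha^2)\le2/\eta$. The hypotheses give $2\varepsilon+D^{-1/2}+6n\delta K\le4\varepsilon$. Lemma B.2 therefore yields
$$
\frac13\le0.1+\frac2\eta\Big(4n\delta+\sqrt{2/d}\Big)+\frac{8\sqrt{60}\;\varepsilon n\alpha}{\eta^{3/2}\sqrt{d\tau}} .
$$
Since $K>1$, we have $n\delta\le c\eta$. Together with $d\ge C\eta^{-2}$, this makes the middle term at most $0.1$. Rearranging proves the theorem.

### A.7 Proof of Theorem 4

Take $U=I$ as before. Let $\Sigma_\alpha=\Sigma+\alpha^2I$ and $z_l=\Sigma_\alpha^{-1/2}\zeta_l$, with average $\bar z$. Following Chatalic et al. (2022) and Kalinke et al. (2025), we start from
$$
r_m=\|(I-P)(\bar Y-\mu)\|\le\|(I-P)\Sigma_\alpha^{1/2}\|\,\|\bar z\| .
$$
The covariance $\Gamma$ of $z_l$ has norm at most one and trace $N$. Let $\hat\Gamma=\frac1m\sum_lz_lz_l^\top$. For $m\ge C_\kappa(1+N)$, Theorem C.5 and Markov's inequality give
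$$
\|\hat\Gamma-\Gamma\|\le\tfrac14,\qquad\|\bar z\|^2\le\tfrac18
$$
with probability at least $0.98$. On this event, $\hat\Sigma=\frac1m\sum_l(Y_l-\bar Y)(Y_l-\bar Y)^\top$ satisfies
$$
\Sigma_\alpha^{-1/2}(\hat\Sigma+\alpha^2I)\Sigma_\alpha^{-1/2}=I+\hat\Gamma-\Gamma-\bar z\bar z^\top\succeq\tfrac12I .
$$
Since $(I-P)\hat\Sigma=0$, we get $(I-P)\Sigma_\alpha(I-P)\preceq2\alpha^2I$. Hence $r_m^2\le\alpha^2/4$.

Next, $\|W\|^2\le m$, and Theorem C.4 applies to $X_i-\bar Y$ with $S=2\kappa^2\Sigma$. So no point is clipped with probability at least $0.99$. Finally, Lemma 1 and Markov's inequality give $\|E\|^2\le\alpha^2/2$ with probability at least $0.99$. The decomposition in Lemma 1 completes the proof.

## B AUXILIARY RESULTS

Lemma B.1 shows that a private algorithm cannot point in a randomly rotated direction. Lemma B.2 reduces estimation with public data to that statement. Lemma B.3 bounds the distance of a Gaussian vector from a subspace.

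**Lemma B.1 (Private algorithms find no new direction).** Fix a subspace $V\subset\mathbb R^d$, a unit vector $f\perp V$, and $a_1,\dots,a_n\in\mathbb R^d$. Define
$$
L_i=V+\operatorname{span}\{a_j:j\ne i\},\qquad\gamma_i=\|P_{L_i}^\perp a_i\|,\qquad w_i=\frac{\langle a_i,f\rangle}{\gamma_i},\qquad D=d-\dim V-n .
$$
Assume that all $\gamma_i>0$ and that $D\ge1$. Let $O$ be Haar distributed on the group of orthogonal maps that fix $V$ pointwise. Let $M$ be $(\varepsilon,\delta)$-differentially private with $\delta\in(0,1)$ and values in the unit ball. Then
$$
\mathbb E\big\langle M(Oa_1,\dots,Oa_n),Of\big\rangle^2\le\Delta:=4n\delta+\frac1{\sqrt D}+\frac{2\varepsilon+D^{-1/2}+6n\delta K}{\sqrt D}\sum_{i=1}^n|w_i| .
$$

*Proof.* Let $y=O^\top M(Oa_1,\dots,Oa_n)$, so that the left side is $\mathbb E\langle y,f\rangle^2$. Define $y_i$ in the same way, with the $i$th input replaced by $0$. Given $O$, the laws of $y$ and $y_i$ satisfy the privacy inequality in both directions. Hence so do their unconditional laws.

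**Step 1: expansion in the data.** Let $L=V+\operatorname{span}\{a_1,\dots,a_n\}$, so that $\dim L^\perp=D$. Let $\nu_i=P_{L_i}^\perp a_i/\gamma_i$, which is a unit vector in $L$.

Write $P_Ly=v+\sum_ic_ia_i$ with $v\in V$. Taking the inner product with $\nu_i$ gives $c_i=\langle y,\nu_i\rangle/\gamma_i$. Since $f\perp V$,
$$
\langle y,f\rangle=\langle y,P_L^\perp f\rangle+\sum_iw_i\langle y,\nu_i\rangle.\tag{B.1}
$$

**Step 2: symmetry.** Let $Q$ be an orthogonal map that fixes $L$ pointwise. Then $OQ$ has the same law as $O$ and produces the same input to $M$. Hence $Q^\top y$ has the same law as $y$. It follows that $\mathbb E|\langle y,P_L^\perp f\rangle|\le D^{-1/2}$.

In the same way, the law of $y_i$ is invariant under the orthogonal maps that fix $L_i$ pointwise. Thus $P_{L_i}^\perp y_i$ is a mixture of uniform distributions on spheres of radius at most one in dimension $D+1$. Put $\theta=K/\sqrt D$. Using Lemma C.6 for the tail,
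$$
\mathbb E\langle y_i,\nu_i\rangle^2\le1/D,\qquad\mathbb P\big(|\langle y_i,\nu_i\rangle|>\theta\big)\le2e^{-K^2/2}=\delta.\tag{B.2}
$$

**Step 3: truncation.** Let $\mathcal B=\{\max_i|\langle y,\nu_i\rangle|>\theta\}$. Privacy and (B.2) give $\mathbb P(\mathcal B)\le n(e^\varepsilon+1)\delta\le4n\delta$. Define
$$
F_i(x)=\langle x,f\rangle\operatorname{clip}_\theta(\langle x,\nu_i\rangle),
$$
so that $|F_i|\le\theta$ on the unit ball. We claim that
$$
\langle y,f\rangle^2\le|\langle y,P_L^\perp f\rangle|+\sum_iw_iF_i(y)+\mathbb 1_{\mathcal B}\Big(1+\theta\sum_i|w_i|\Big).\tag{B.3}
$$
Outside $\mathcal B$, this follows by multiplying (B.1) by $\langle y,f\rangle$. On $\mathcal B$, the right side is at least one.

**Step 4: removing one record.** The reflection in the hyperplane $\nu_i^\perp$ fixes $L_i$, so it preserves the law of $y_i$. It changes the sign of $\langle y_i,\nu_i\rangle$ and leaves $\langle y_i,f-\langle f,\nu_i\rangle\nu_i\rangle$ unchanged. Therefore
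$$
\mathbb EF_i(y_i)=\langle f,\nu_i\rangle\,\mathbb E\big[\langle y_i,\nu_i\rangle\operatorname{clip}_\theta(\langle y_i,\nu_i\rangle)\big].
$$
By (B.2), $|\mathbb EF_i(y_i)|\le1/D$ and $\mathbb E|F_i(y_i)|\le D^{-1/2}$. We obtain
$$
|\mathbb EF_i(y)|\overset{(a)}\le|\mathbb EF_i(y_i)|+(e^\varepsilon-1)\,\mathbb E|F_i(y_i)|+2\delta\theta\overset{(b)}\le\frac{D^{-1/2}+2\varepsilon+2\delta K}{\sqrt D}.
$$
For (a), integrate the privacy inequality over the level sets of the positive and negative parts of $F_i$. Step (b) uses $e^\varepsilon-1\le2\varepsilon$. Taking expectations in (B.3) proves the lemma. ∎

**Lemma B.2 (Rotation about the public data).** Let $\xi$ be a random vector in $\mathbb R^d$, let $R>\alpha$, and let $\delta\in(0,1)$. Let an event $\mathcal E$ and a vector $h$ be measurable functions of $\zeta=(\zeta_1,\dots,\zeta_m)$ such that, on $\mathcal E$,
$$
\|h\|\ge R,\qquad\langle h+\zeta_l,h\rangle=0\quad(l\in[m]).
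$$
Let $\Delta$ be the quantity in Lemma B.1 for
$$
V=\operatorname{span}\{h+\zeta_l:l\in[m]\},\qquad f=h/\|h\|,\qquad a_i=h+\xi_i,
$$
with $\Delta=\infty$ if the assumptions of that lemma fail. Then every $(\varepsilon,\delta)$-private estimator has success probability at most
$$
\mathbb P(\mathcal E^c)+\frac{R^2}{R^2-\alpha^2}\,\mathbb E\big[\mathbb 1_{\mathcal E}\min\{1,\Delta\}\big].
$$

*Proof.* Set $h=0$ outside $\mathcal E$. Draw $\mu\sim N(0,s^2I)$ and a Haar orthogonal matrix $U$, independently of each other and of the $\zeta_l,\xi_i$. The success probability is at most $\mathbb P(\|\hat\mu-\mu\|\le\alpha)$ under this prior.

**Step 1: change of center.** Let $o=\mu-Uh$. Given $U$ and the $\zeta_l,\xi_i$, its law is $N(-Uh,s^2I)$. This law is within total variation distance $\min\{1,\|h\|/s\}$ of $N(0,s^2I)$.

We may therefore draw $o\sim N(0,s^2I)$ independently of everything else and set $\mu=o+Uh$. Doing so changes any probability by at most $\mathbb E\min\{1,\|h\|/s\}$, which tends to zero as $s\to\infty$.

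**Step 2: freezing the public data.** Generate $U$ as $U'O$, where $U'$ is an independent Haar orthogonal matrix and $O$ is Haar on the maps that fix $V$ pointwise. The product is Haar and independent of $o$ and the $\zeta_l,\xi_i$. Since $h+\zeta_l\in V$,
$$
Y_l=o+U'(h+\zeta_l),\qquad X_i=o+U'Oa_i,\qquad\mu=o+U'Oh .
$$
Condition on $o$, $U'$ and the $\zeta_l,\xi_i$, and suppose that $\mathcal E$ holds. The public data are now fixed, while $O$ is still Haar. Hence
$$
J(z_1,\dots,z_n)=P_V^\perp U'^\top\big(\hat\mu(Y,(o+U'z_i)_{i\in[n]})-o\big)
$$
is $(\varepsilon,\delta)$-differentially private. So is $M=J/\|J\|$, where $M=0$ if $J=0$.

**Step 3: accuracy forces correlation.** Evaluate $J$ and $M$ at $z_i=Oa_i$, and put $t=\langle M,Of\rangle$. Then
$$
\|\hat\mu-\mu\|^2\overset{(a)}\ge\|J-Oh\|^2\overset{(b)}\ge\|h\|^2(1-t^2)\ge R^2(1-t^2).
$$
Step (a) holds because $Oh\perp V$, so that $J-Oh=P_V^\perp U'^\top(\hat\mu-\mu)$. Step (b) bounds $\|J-Oh\|$ below by the distance from $Oh$ to the span of $J$.

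Thus $\|\hat\mu-\mu\|\le\alpha$ implies $t^2\ge1-\alpha^2/R^2$. By Lemma B.1, the conditional mean of $t^2$ is at most $\min\{1,\Delta\}$. Apply Markov's inequality, remove the conditioning, and let $s\to\infty$. ∎

**Lemma B.3 (Distance of a Gaussian from a subspace).** Let $a\sim N(h,\Sigma)$ in $\mathbb R^d$, and let $L$ be a fixed subspace of dimension at most $k$. If $\tau_{k+2}>0$, then $\mathbb E\|P_L^\perp a\|^{-2}\le3/\tau_{k+2}$.

*Proof.* Let $\lambda'_1\ge\lambda'_2\ge\cdots$ be the eigenvalues of $P_L^\perp\Sigma P_L^\perp$, extended by zeros. By interlacing, $\lambda'_j\ge\lambda_{j+k}$.

In the corresponding eigenbasis, the coordinates of $P_L^\perp a$ are independent Gaussians with variances $\lambda'_j$. Grouping them in triples gives
$$
\|P_L^\perp a\|^2\ge\sum_{j:\,\lambda'_{3j}>0}\lambda'_{3j}\chi_j,
$$
where each $\chi_j$ is a noncentral chi-square variable with three degrees of freedom. It stochastically dominates a central one, so $\mathbb E\chi_j^{-1}\le1$.

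Convexity of $x\mapsto1/x$ gives $\mathbb E\|P_L^\perp a\|^{-2}\le1/\sum_j\lambda'_{3j}$. Finally, $3\sum_j\lambda'_{3j}\ge\sum_{j\ge3}\lambda'_j\ge\tau_{k+2}$. ∎

## C EXTERNAL STATEMENTS

**Theorem C.1 (Dwork and Roth, 2014, Theorems A.1 and 3.6).** Let $\varepsilon,\delta\in(0,1)$. Adding $N(0,(sK/\varepsilon)^2I)$ to a statistic of Euclidean sensitivity at most $s$ is $(\varepsilon,\delta)$-differentially private. Adding independent Laplace variables of scale $s/\varepsilon$ to a statistic of $\ell_1$-sensitivity at most $s$ is $(\varepsilon,0)$-differentially private.

**Theorem C.2 (Gordon, 1985; Thrampoulidis et al., 2015, Theorem 3).** Let $S\subset\mathbb R^d$ and $T\subset\mathbb R^m$ be compact, and let $\psi$ be continuous on $S\times T$. Let $G\in\mathbb R^{m\times d}$, $g\in\mathbb R^d$ and $z\in\mathbb R^m$ have independent standard Gaussian entries. Put
$$
\Phi=\min_{x\in S}\max_{w\in T}\big(w^\top Gx+\psi(x,w)\big),\qquad
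\phi=\min_{x\in S}\max_{w\in T}\big(\|x\|z^\top w+\|w\|g^\top x+\psi(x,w)\big).
$$
Then $\mathbb P(\Phi<t)\le2\,\mathbb P(\phi\le t)$ for all $t$. Letting $t\downarrow0$ gives $\mathbb P(\Phi\le0)\le2\,\mathbb P(\phi\le0)$.

**Theorem C.3 (Halko et al., 2011, proof of Theorem 10.5).** Let $P_k$ be the projection onto the span of $k$ independent $N(0,\Sigma)$ vectors. For $2\le j\le k-2$,
$$
\mathbb E\operatorname{tr}\big((I-P_k)\Sigma\big)\le\Big(1+\frac j{k-j-1}\Big)\tau_j .
$$

**Theorem C.4 (Consequence of Hsu et al., 2012, Theorem 2.1).** If $\mathbb Ee^{\langle u,X\rangle}\le e^{u^\top Su/2}$ for all $u$, then $\mathbb P\big(\|X\|^2>5t\operatorname{tr}(S)\big)\le e^{-t}$ for all $t\ge1$.

**Theorem C.5 (Koltchinskii and Lounici, 2017, Theorem 9).** Let $z_1,\dots,z_m$ be i.i.d. centered vectors with covariance $\Gamma\ne0$, such that $\mathbb Ee^{\langle u,z_1\rangle}\le e^{\kappa^2u^\top\Gamma u/2}$ for all $u$. Let $r=\operatorname{tr}(\Gamma)/\|\Gamma\|$ and $t\ge1$. With probability at least $1-e^{-t}$,
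$$
\Big\|\frac1m\sum_lz_lz_l^\top-\Gamma\Big\|\le C_\kappa\|\Gamma\|\max\Big\{\sqrt{\frac rm},\ \frac rm,\ \sqrt{\frac tm},\ \frac tm\Big\}.
$$

**Lemma C.6 (Ball, 1997, Lemma 2.2).** If $x$ is uniform on the unit sphere of $\mathbb R^k$, then $\mathbb P(|x_1|>t)\le2e^{-kt^2/2}$ for all $t\ge0$.
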